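# Optimal Joint Embeddings for High-Dimensional Noisy Datasets below the Spectral Threshold using Landmark Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Two unpaired datasets are often embedded together in the hope that the cleaner one will expose the nonlinear structure of the noisier one. We determine how much help is possible under Gaussian noise. With centered signals of unit size, dimension $p$ and noise level $\sigma$, a dataset on its own needs about $N=p\sigma^4$ samples before anything can be embedded. We show that a cleaner dataset sharing only $m+1$ generic directions with an $m$-dimensional signal manifold lowers this to $\sqrt N$. The whole configuration is then recovered up to rotation, including its extent in directions where the cleaner dataset has no signal. The method smooths the noisy data along the shared coordinates and applies debiased classical scaling. For general bounded signal distributions we find four phases. In the new phase, the optimal risk converges to the conditional variance of the signal given its shared coordinates. For manifolds of smoothness $s$ we obtain the minimax rate, whose nonparametric term is $(N/n^2)^{2s/(4s+3m)}$. Finally, the distribution of the part that cannot be embedded becomes visible through infinitely many phase transitions, the $k$-th conditional moment appearing at $n\asymp N^{k/(k+1)}$. All thresholds are information-theoretic and are attained in polynomial time.

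## 1 Introduction

### 1.1 Background and motivation

Many studies produce several datasets that measure the same features on different samples. In single-cell genomics, for example, a small or shallowly sequenced experiment is often analyzed alongside a reference atlas. The purpose is to borrow strength: the better dataset should reveal structure that the worse one cannot reveal alone.

We consider the signal-plus-noise model
$$
x_i=x_i^0+\sigma_1\xi_i\quad(i\le n_1),\qquad y_j=y_j^0+\sigma_2\zeta_j\quad (j\le n_2).\tag{1}
$$
The signals lie in the unit ball of $\mathbb R^p$, the noise vectors are independent $\mathcal N(0,I_p)$, and $\sigma_1,\sigma_2\in(0,1]$ are known. The matrices $X,X^0,Y,Y^0$ have these vectors as rows. We call $Y$ the landmark dataset.

Ding and Ma (2024) embed such a pair through the singular vectors of the duo-landmark kernel matrix $\exp(-|x_i-y_j|^2/h)$. In our normalization, they prove that it approximates its noiseless version when $p(\sigma_1^2+\sigma_2^2)\to0$, and they describe its bulk spectrum when the noise dominates. They also argue, through an example and simulations, that a clean dataset can rescue a noisy one. Landa, Kluger and Ma (2024) and Ding, Shen and Wu (2026) prove robustness results for other cross-dataset affinities. These are sufficient conditions for particular methods, and their target is the structure common to the datasets.

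Fundamental limits are known in two simpler problems. For one dataset, spectral embedding breaks down at the Baik–Ben Arous–Péché scale $n_1\asymp p\sigma_1^4$ (Baik et al. 2005; Peterfreund and Gavish 2021). Far below that scale, a centered signal in unknown directions is undetectable (Perry et al. 2018). For two datasets with two clusters each, Chakraborty and Nandy (2026) determine, up to logarithms, when the second dataset makes the labels of the first recoverable.

This leaves open the question behind joint embedding. When a dataset is useless on its own, how much of its geometry can another dataset restore? One might expect the answer to be the part that they share. We show that it is typically much more.

### 1.2 Our algorithm, main results and contributions

The answer depends on three effective dimensions,
$$
N_1=p\sigma_1^4,\qquad N_2=p\sigma_2^4,\qquad N_{12}=p\sigma_1^2\sigma_2^2 .
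$$
Split each signal $x_i^0$ into its *shared* part $z_i$, which lies in the span of the landmark signals, and its orthogonal *private* part $w_i$. Algorithm 1 reads off the $z_i$ using the landmarks, smooths $X$ along them, and computes an embedding from the debiased inner products of the smoothed data.

Our main results are as follows.

- **Phase transitions (Theorem 3.2).** For arbitrary centered, bounded signal distributions of fixed linear dimension, and $\sigma_1,\sigma_2\to0$, there are four phases.

| Noisy dataset | Landmark dataset | What can be embedded |
|---|---|---|
| $n_1\gg N_1$ | not needed | $(z,w)$ |
| $n_1\ll N_1$ | $n_2\ll N_2\vee N_{12}$ | nothing |
| $n_1\ll\sqrt{N_1}$ | $n_2\gg N_2\vee N_{12}$ | $z$ |
| $\sqrt{N_1}\ll n_1\ll N_1$ | $n_2\gg N_2\vee N_{12}$ | $(z,\mathbb E[w\mid z])$ |

- **Full recovery of manifolds (Corollary 3.3).** On an $m$-dimensional manifold, $m+1$ generic coordinates determine the others almost surely. The last phase then gives the whole configuration and the noiseless duo-landmark kernel.

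- **Minimax rates (Theorem 3.6).** For smooth manifolds with any number of private directions, Algorithm 1 is rate-optimal below the spectral threshold, with no logarithmic loss. The shared fraction of the variance may tend to zero.

- **A cascade of transitions (Theorem 3.8).** When $w$ is not a function of $z$, the individual residuals are lost but their distribution is not. Under a nondegeneracy condition, its $k$-th moment becomes detectable at $n_1\asymp N_1^{k/(k+1)}$.

For a concrete case, take $n_1=n_2=n$, $p=n^{3/2}$, $\sigma_1^2=1/\log n$ and $\sigma_2^2=n^{-1/2}$. Both datasets are noise-dominated in the sense of Ding and Ma, and $X$ alone cannot be distinguished from pure noise. The pair nevertheless lies in the last phase.

Several ingredients are due to others. The conditions for reading the shared coordinates are those that Chakraborty and Nandy found for cluster labels. Step 1 is a form of landmark scaling (de Silva and Tenenbaum 2004). Steps 2 and 3 adapt projected PCA (Fan, Liao and Wang 2016), where the covariates are observed. The scale $\sqrt p$ is familiar from testing and estimating quadratic functionals (Bai and Saranadasa 1996; Kong and Valiant 2018). Bardone and Goldt (2024) showed, for neural networks, that dependent latent variables make weak directions easier to learn.

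To our knowledge, the recovery of private geometry, its limiting risk and minimax rate, and the cascade are new. The lower bound for the cascade compares two planted models, a kind of problem recently studied for low-degree tests by Skeja et al. (2026). We bound all tests, using a general tensorization inequality (Lemma B.4) together with classical moment matching (Cai and Low 2011; Bandeira, Niles-Weed and Rigollet 2020).

Section 2 presents the algorithm and Section 3 the theory. The supplement contains remarks on scope and all proofs.

We close with notation. We write $a\ll b$ if $a/b\to0$. The Euclidean, operator, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. As in Peterfreund and Gavish (2021), embeddings are compared up to rotation. For matrices with $n$ rows, padded with zero columns to a common width, the Procrustes distance is
$$
d(A,A')=n^{-1/2}\min_{O\text{ orthogonal}}\|A-A'O\|_F .
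$$

## 2 Proposed algorithm

**Algorithm 1 (Joint embeddings using landmark smoothing).**

**Input:** $X,Y,\sigma_1,\sigma_2$, the landmark rank $r$, a degree $\ell$, a side length, a number of cubes $J$, and a bandwidth $h$.

1. **Landmark coordinates.** Let $\hat U$ and $\hat\Lambda$ hold the $r$ leading eigenvectors and eigenvalues of $YY^\top-p\sigma_2^2I$. If $\hat\Lambda$ is not positive definite, return zeros. Otherwise set
$$
\hat Y=\hat U\hat\Lambda^{1/2},\qquad \hat V=Y^\top\hat U\hat\Lambda^{-1/2},\qquad \hat Z=X\hat V .
$$

2. **Smoothing.** Divide $\mathbb R^r$ into a grid of cubes with the given side length. Keep the $J$ cubes containing the most rows $\hat z_i$ of $\hat Z$. Consider the functions $f$ that are polynomials of degree at most $\ell$ on each kept cube and vanish elsewhere. Let $H$ be the orthogonal projection of $\mathbb R^{n_1}$ onto the vectors $(f(\hat z_i))_{i\le n_1}$.

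3. **Debiased scaling.** Set
$$
\tilde X=\big[H(XX^\top-p\sigma_1^2I)H\big]_+^{1/2},
$$
where $[\cdot]_+$ replaces negative eigenvalues by zero. Obtain $\hat X$ by *clipping*, that is, shrinking every row longer than one to unit length.

**Output:** the embeddings $\hat X,\hat Y$ and the cross kernel
$$
\hat K(i,j)=\exp\Big\{-\big(|\hat x_i|^2+\min(|\hat y_j|^2,1)-2\hat z_i^\top\hat y_j\big)_+/h\Big\}.
$$

To see why this can work below the spectral threshold, take $\ell=0$, so that Step 2 averages over cubes. The noise in a typical average has squared length $p\sigma_1^2J/n_1$, which is large. The algorithm therefore does not locate the private directions in $\mathbb R^p$. However, the product of the noise terms in two different averages is only of order $J\sqrt{N_1}/n_1$, and an embedding needs only inner products.

## 3 Theoretical properties and justifications

We use three control parameters:
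$$
\tau^2=\sigma_1^2+\frac{N_{12}}{n_2},\qquad \eta^2=\sigma_2^2+\frac{N_2}{n_2},\qquad \delta^2=\frac{N_1}{n_1^2}.
$$
They govern the errors in the shared coordinates, the landmark embedding and the private geometry, respectively.

### 3.1 Joint signal model and phase transitions

**Assumption 3.1 (Joint signal model).** Let $P_1,P_2$ be fixed centered distributions on the ball of radius $1/2$ in $\mathbb R^D$. The support of $P_2$ spans $\mathbb R^r\times\{0\}$, where $1\le r<D$. The signals are $x_i^0=Qa_i$ and $y_j^0=Qb_j$, with $a_i\sim P_1$ and $b_j\sim P_2$ independent of each other and of the noise. The unknown matrix $Q$ lies in
$$
\mathcal Q=\{Q\in\mathbb R^{p\times D}:\|Q^\top Q-I\|\le p^{-1/4}\}.
$$
Finally, $n_1,n_2,p\to\infty$ and $\sigma_1,\sigma_2\to0$.

For $a\sim P_1$, write $a=(z,w)\in\mathbb R^r\times\mathbb R^{D-r}$. The risk of an estimator is $\sup_{Q\in\mathcal Q}\mathbb E\,d(\hat X,X^0)^2$. Let $\mathcal R^*$ be its infimum over all estimators, including those that know $P_1$ and $P_2$.

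Two candidates for $P_1$ are *distinguishable* if some test has both error probabilities tending to zero, uniformly over $\mathcal Q$. They are *indistinguishable* if, for every test, the two worst-case error probabilities sum to at least $1-o(1)$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds.*

*(a) If $n_1\gg N_1$, then $\mathcal R^*\to0$.*

*(b) If $n_1\ll N_1$, and either $n_2\ll N_2\vee N_{12}$ or $Y$ is absent, then $\mathcal R^*\to\mathbb E|a|^2$. This is the risk of $\hat X=0$.*

*(c) If $n_2\gg N_2\vee N_{12}$ and $n_1\ll\sqrt{N_1}$, then $d(\hat Z,Z)\to0$ in probability, where $Z$ has rows $z_i$. However, $P_1$ is indistinguishable from every candidate with the same law of $z$. In particular, unless $w=0$ almost surely, no estimator is consistent for both $P_1$ and the law of $(z,0)$.*

*(d) If $n_2\gg N_2\vee N_{12}$ and $\sqrt{N_1}\ll n_1\ll N_1$, then*
$$
\mathcal R^*\longrightarrow\mathbb E\,\big|w-\mathbb E[w\mid z]\big|^2 .\tag{2}
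$$
*Algorithm 1 attains this limit with tuning that depends only on $n_1,n_2,p,\sigma_1,\sigma_2,r$.*

Part (a) is classical and is included for comparison. If $w$ is independent of $z$, then (2) says that only the shared part can be embedded. Manifolds are at the opposite extreme.

**Corollary 3.3.** *Let $P_1$ be supported on a compact $m$-dimensional $C^1$ submanifold of $\mathbb R^D$, and let $r\ge m+1$. After almost every rotation of $P_1$, the limit in (2) is zero. In phase (d), Algorithm 1 is then consistent, and for fixed $h>0$,*
$$
(n_1n_2)^{-1/2}\|\hat K-K^0\|_F\to0\ \text{ in probability},\qquad K^0(i,j)=e^{-|x_i^0-y_j^0|^2/h}.
$$

Thus the singular values of $(n_1n_2)^{-1/2}K^0$ are recovered, as are its singular subspaces whenever they are separated by a fixed gap. These are the noiseless duo-landmark embeddings. The two signal manifolds need not intersect.

### 3.2 Minimax rates of convergence

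We now take the signals to be deterministic and let $X^0$ have arbitrary rank. Fix integers $r\ge m\ge1$ and numbers $s>1$, $\kappa>0$, $L\ge1$. For $F:\mathbb R^r\to\mathbb R^p$, let $\|F\|_{C^s}$ be the Hölder norm, with derivatives up to order $\lceil s\rceil-1$ measured in the Euclidean norm of $\mathbb R^p$.

**Assumption 3.4 (Smooth signals).** For $\rho\in(0,1]$, the class $\Theta(\rho)$ consists of the pairs $(X^0,Y^0)$ with rows in the unit ball such that:

(i) $Y^0=BV^\top$, where $V^\top V=I_r$ and $B^\top B\succeq\kappa n_2I_r$;

(ii) for every $\lambda\in(0,1]$, the points $t_i=V^\top x_i^0/\rho$ can be covered by at most $L\lambda^{-m}$ balls of radius $\lambda$;

(iii) $x_i^0=F(t_i)$ for some $F$ with $\|F\|_{C^s}\le L$.

The parameter $\rho$ measures the size of the shared part. Conditions (ii) and (iii) hold, for some $L$, on any compact smooth manifold that $V^\top$ embeds. By Whitney's theorem, this is the generic case when $r\ge2m+1$.

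The upper bounds follow from an oracle inequality that does not require (iii).

**Proposition 3.5.** *Suppose (i) and (ii) hold, $p\ge2r$, $N_1\ge1$, and $\eta$ is below a sufficiently small constant. Suppose also that*
$$
\lambda:=\max\big\{(\tau/\rho)^{1/s},\ \delta^{2/(4s+3m)}\big\}\le1 .
$$
*Run Algorithm 1 with $\ell=\lceil s\rceil-1$, side length $\rho\lambda$ and $J=\lceil6^rL\lambda^{-m}\rceil$. Then, for every $F$,*
$$
\big(\mathbb E\,d(\hat X,X^0)^2\big)^{1/2}\le\Big(\frac1{n_1}\sum_i|x_i^0-F(t_i)|^2\Big)^{1/2}+C\big(1+\|F\|_{C^s}\big)\lambda^s .
$$
*The constants depend only on $r,m,s,\kappa,L$.*

**Theorem 3.6.** *Let $\kappa\le1/(16r)$ and let $L$ be sufficiently large in terms of $r$ and $s$. There are constants $c,C,n_0>0$ for which the following holds. Suppose that $n_0\le n_1\le N_1$, $n_2\ge r$, $\sigma_2\le c$ and $\sigma_1\le\rho\le1$.*

*(a) If $n_2\ge CN_2$, then*
$$
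\inf_{\hat X}\sup_{\Theta(\rho)}\mathbb E\,d(\hat X,X^0)^2\asymp
\min\bigg\{1,\ \frac{\sigma_1^2}{\rho^2}+\frac{p\sigma_1^2\sigma_2^2}{\rho^2n_2}+\Big(\frac{p\sigma_1^4}{n_1^2}\Big)^{\frac{2s}{4s+3m}}\bigg\}.\tag{3}
$$

*(b) If $n_2\le cN_2$, the minimax risk is of order one.*

*All constants depend only on $r,m,s,\kappa,L$.*

We make three remarks. First, the three terms in (3) are the costs of the noise in one observation, of learning the landmark subspace, and of learning the manifold's shape.

Second, the last term does not involve $\rho$. A vanishing shared component suffices for full recovery as long as $\rho\gg\tau$.

Third, the exponent differs from that of ordinary regression. With $J$ cubes the squared bias is $J^{-2s/m}$. The stochastic error is $\delta J^{3/2}$, which is the nuclear norm of a $J\times J$ noise matrix with entries of size $\delta$.

### 3.3 A cascade of phase transitions for the signal distribution

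By (2), the residual $w_i-\mathbb E[w_i\mid z_i]$ cannot be embedded. We now ask what can be learned about its law.

**Definition 3.7.** Two laws $P,P'$ of $(z,w)$ *agree to order $k$* if they give $z$ the same law and $\mathbb E_P[w^{\otimes j}\mid z]=\mathbb E_{P'}[w^{\otimes j}\mid z]$ almost surely for $1\le j\le k$. A *block rotation* of $P$ is the law of $(O_1z,O_2w)$ with $O_1,O_2$ orthogonal.

**Theorem 3.8.** *Let $P,P'$ be two candidates for $P_1$ in Assumption 3.1, and fix $k\ge1$.*

*(a) If $P$ and $P'$ agree to order $k-1$ and $n_1\ll N_1^{k/(k+1)}$, then they are indistinguishable, whatever $n_2$ and $\sigma_2$ are.*

*(b) Suppose that $\operatorname{Cov}(\mathbb E_P[w\mid z])$ is nonsingular and that no block rotation of $P$ agrees with $P'$ to order $k$. If $n_2\gg N_2\vee N_{12}$ and $N_1^{k/(k+1)}\ll n_1\le N_1$, then $P$ and $P'$ are distinguishable in polynomial time.*

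Each of the exponents $1/2,2/3,3/4,\dots$ occurs, even with one shared direction. Let $z$ be uniform on $[-\frac14,\frac14]$ and $w=z^2-\frac1{48}+\epsilon$, where $\epsilon\in[-\frac14,\frac14]$ is centered and independent of $z$. For $k\ge2$, take two laws of $\epsilon$ whose moments first differ at order $k$. For $k=1$, compare with $w=0$. In each case the pair satisfies the hypotheses of both parts.

More generally, suppose that $P$ satisfies the covariance condition and $P'$ is not a block rotation of $P$. Bounded laws are determined by their moments and the orthogonal groups are compact, so (b) applies for some finite $k$. Every such pair can therefore be distinguished polynomially below the spectral threshold.

---

# Supplementary materials

Section A discusses scope, Section B collects lemmas, and Section C proves the main results.

From now on, $n=n_1$ and $\sigma=\sigma_1$. The standard Gaussian noise matrices of $X$ and $Y$ are $\Xi$ and $\Xi_2$. Constants $c,C$ depend only on the fixed parameters and may change between lines.

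A *Gaussian loading* is a $p\times D$ matrix with independent $\mathcal N(0,1/p)$ entries. A *split loading* is $\operatorname{diag}(I_r,Q')$, where $Q'$ is a $(p-r)\times(D-r)$ Gaussian loading. These serve as priors in the lower bounds.

## A Some additional remarks

**Remark A.1 (Scope).** We assume isotropic Gaussian noise of known level, which is narrower than the sub-Gaussian model of Ding and Ma. The landmark signal has fixed, known rank. The rate-optimal tuning uses $s,m,\rho$ and $L$. The transitions are located up to constant factors, and we do not determine limiting risks inside the critical windows.

**Remark A.2 (Necessity for the cross kernel).** Up to a vanishing error, $K^0(i,j)=e^{-|w_i|^2/h}e^{-|(z_i,0)-b_j|^2/h}$. Unless $w=0$ almost surely, the limit of $\|K^0\|_F^2/(n_1n_2)$ therefore increases strictly when $w$ is replaced by zero. By Theorem 3.2(c), no method estimates $K^0$ consistently for both laws when $n_1\ll\sqrt{N_1}$.

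## B Technical preparation

### B.1 Preliminary results

The function $d$ is a pseudometric that depends on $A$ only through $AA^\top$. It satisfies
$$
n\,d(A,A')^2=\|A\|_F^2+\|A'\|_F^2-2\|A^\top A'\|_*\le\|AA^\top-A'A'^\top\|_* .\tag{4}
$$
See Bhatia, Jain and Lim (2019) for the identity. The inequality follows from $\|S^{1/2}-T^{1/2}\|_F^2\le\|S-T\|_*$ for $S,T\succeq0$ (Powers and Størmer 1970).

Since $AQ^\top$ and $A(Q^\top Q)^{1/2}$ have the same Gram matrix,
$$
d(AQ^\top,A)\le n^{-1/2}\|A\|_F\,\|Q^\top Q-I\|.\tag{5}
$$
Clipping never increases the distance to a matrix whose rows lie in the unit ball.

For an $a\times b$ standard Gaussian matrix, each of the bounds $s_{\max}\le\sqrt a+\sqrt b+t$ and $s_{\min}\ge|\sqrt a-\sqrt b|-t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001). Hence a Gaussian loading with $D\le p$ satisfies
$$
\|Q^\top Q-I\|\le C\sqrt{D/p}\quad\text{with probability at least }0.99.\tag{6}
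$$
For fixed $D$, Gaussian and split loadings lie in $\mathcal Q$ with probability tending to one.

We also use two standard inequalities (Tsybakov 2009, Chapter 2). In both, the index is drawn uniformly.

- *Assouad.* If laws indexed by $\{0,1\}^n$ have total variation at most $1/2$ between neighbors, every estimator of the index has expected Hamming error at least $n/4$.
- *Fano.* If $M$ laws have pairwise Kullback–Leibler divergence at most $K$, every estimator of the index errs with probability at least $1-(K+\log2)/\log M$.

### B.2 Landmark coordinates and debiasing

**Lemma B.1.** *Suppose Assumption 3.4(i) holds. There are constants $c_0,C_0$ such that, for $C_0\eta\le u\le c_0$, there is an event $\Omega$ determined by $Y$ with $\mathbb P(\Omega^c)\le3e^{-cu^2n_2/\eta^2}$ and the following properties.*

*(a) On $\Omega$, for some orthogonal $O$ and with $M=\hat V^\top V$,*
$$
\|M-O\|+n_2^{-1/2}\|\hat Y-BO^\top\|_F\le Cu\le\tfrac12,\qquad \sigma\|\hat V\|\le C\tau .
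$$

*(b) Let $p\ge2r$, $p\sigma^2\ge1$ and $q\ge1$. For every fixed $v$ with $V^\top v=0$ and $|v|\le1$, we have $\mathbb E[|\hat V^\top v|^q1_\Omega]\le C_q\tau^q$. The errors $e_i=\hat z_i-MV^\top x_i^0$ satisfy $\mathbb E[|e_i|^q1_\Omega]\le C_q\tau^q$.*

*Proof.* Put $G=\Xi_2V$ and
$$
\Delta=YY^\top-p\sigma_2^2I-BB^\top=\sigma_2(BG^\top+GB^\top)+\sigma_2^2(\Xi_2\Xi_2^\top-pI).
$$
Let $\Omega=\{\|\Delta\|\le un_2,\ \sigma_2\|G\|\le u\sqrt{n_2}\}$. Take $C_0=14$ and $t=u\sqrt{n_2}/(14\eta)$, so that $t\ge\sqrt{n_2}\ge\sqrt r$. With probability at least $1-3e^{-t^2/2}$,
$$
\|G\|\le3t,\qquad\|\Xi_2\Xi_2^\top-pI\|\le4t\sqrt p+4t^2 .
$$
These bounds imply $\Omega$, because $\|B\|\le\sqrt{n_2}$, $\sigma_2\le\eta$ and $\sigma_2^2\sqrt p\le\eta\sqrt{n_2}$.

On $\Omega$, Weyl's inequality gives $\hat\Lambda\succeq\frac12\kappa n_2I$. The matrix $M_0=\hat\Lambda^{-1/2}\hat U^\top B$ satisfies
$$
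M_0M_0^\top=I-\hat\Lambda^{-1/2}\hat U^\top\Delta\hat U\hat\Lambda^{-1/2},
$$
so it is within $Cu$ of an orthogonal matrix $O$. Part (a) follows from the identities
$$
M=M_0+\sigma_2\hat\Lambda^{-1/2}\hat U^\top G,\qquad
\hat Y=BM_0^\top+\Delta\hat U\hat\Lambda^{-1/2},\qquad
\hat V^\top\hat V=I+p\sigma_2^2\hat\Lambda^{-1}.
$$

For (b), let $R$ be an independent orthogonal matrix that fixes the columns of $V$ and is Haar distributed on their orthogonal complement. The matrix $YR$ has the law of $Y$. It gives the same $\Delta$ and $G$, and it turns $\hat V$ into $R^\top\hat V$. We may therefore replace $\hat V^\top v$ by $\hat V^\top Rv$. Given $Y$, the $q$-th moment of the latter is at most $C_q(\|\hat V\|/\sqrt p)^q\le C_q(\sigma\|\hat V\|)^q$. Finally,
$$
e_i=\hat V^\top(I-VV^\top)x_i^0+\sigma\hat V^\top\xi_i,
$$
and the last term is conditionally Gaussian in $\mathbb R^r$ with covariance at most $C\tau^2I$ on $\Omega$. ∎

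**Lemma B.2.** *Let $A\in\mathbb R^{n\times p}$ be fixed. Let $H$ and $\Pi$ be fixed orthogonal projections of $\mathbb R^n$ and $\mathbb R^p$, of ranks $q$ and at most $r$. If $X=A+\sigma\Xi(I-\Pi)$, then the matrix $\tilde X$ of Step 3 satisfies*
$$
\mathbb E\,d(\tilde X,HA)^2\le C\delta q^{3/2}.
$$

*Proof.* Let $\Pi'$ project onto the sum of the range of $\Pi$ and the row space of $HA$. Its rank $q'$ is at most $\min(p,q+r)$. Set $A'=HA+\sigma H\Xi(\Pi'-\Pi)$. Then
$$
\mathbb E\|A'-HA\|_F^2\le\sigma^2q\min(q,p)\le\sigma^2\sqrt p\,q^{3/2}.
$$
Since $HX=A'+\sigma H\Xi(I-\Pi')$ and $A'(I-\Pi')=0$,
$$
H(XX^\top-p\sigma^2I)H=A'A'^\top+\Delta,\qquad \Delta=\sigma^2H\{\Xi(I-\Pi')\Xi^\top-pI\}H .
$$
The Wishart variance formula gives
$$
\mathbb E\|\Delta\|_F^2=\sigma^4\{(p-q')q(q+1)+q'^2q\}\le C\sigma^4pq^2 .
$$
The map $[\cdot]_+$ is the Frobenius projection onto a convex cone, so $\|\tilde X\tilde X^\top-A'A'^\top\|_F\le\|\Delta\|_F$. This difference has rank at most $q$. By (4), $n\,d(\tilde X,A')^2\le\sqrt q\,\|\Delta\|_F$. The triangle inequality and $\delta=\sigma^2\sqrt p/n$ finish the proof. ∎

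### B.3 Information inequalities

**Lemma B.3.** *Let $Q$ be a Gaussian loading. Consider finitely many observations $Qa_i+\sigma_{(i)}\xi_i$ with noise levels $\sigma_{(i)}>0$.*

*(a) For two deterministic configurations $(a_i)$ and $(a_i')$, the laws of the observations satisfy*
$$
\mathrm{KL}\le\frac1{2p}\sum_{i,j}\frac{(a_i^\top a_j-a_i'^\top a_j')^2}{\sigma_{(i)}^2\sigma_{(j)}^2}.
$$

*(b) Let the $a_i$ be independent, with $|a_i|\le\epsilon_i$. Suppose that $\sum_i\epsilon_i^2/\sigma_{(i)}^2\le p/2$ and $v:=\sum_i\epsilon_i^4/\sigma_{(i)}^4<p/4$. Then the $\chi^2$ divergence from pure noise satisfies*
$$
1+\chi^2\le\exp\Big\{\frac2p\Big(\sum_i\frac{|\mathbb Ea_i|^2}{\sigma_{(i)}^2}\Big)^2\Big\}\Big(1-\frac{4v}p\Big)^{-D^2/2}.
$$

*Proof.* (a) The $p$ columns of the data matrix are independent $\mathcal N(0,\Sigma)$ vectors. Here $\Sigma=\Sigma_0+AA^\top/p$, $\Sigma_0=\operatorname{diag}(\sigma_{(i)}^2)$, and $A$ has rows $a_i$. For one column, the two directed divergences sum to
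$$
\tfrac12\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\|_F^2 .
$$
Now use $\Sigma,\Sigma'\succeq\Sigma_0$.

(b) This is the usual second moment method, as in Perry et al. (2018). Let primes denote independent copies and put $R=\sum_ia_ia_i'^\top/\sigma_{(i)}^2$. Since $\|R\|\le p/2$,
$$
1+\chi^2=\mathbb E\,e^{\operatorname{tr}(QRQ'^\top)}=\mathbb E\det(I-RR^\top/p^2)^{-p/2}\le\mathbb E\,e^{\|R\|_F^2/p}.
$$
Let $G$ be a standard Gaussian $D\times D$ matrix. Hoeffding's lemma gives
$$
\mathbb E\,e^{2\|R-\mathbb ER\|_F^2/p}=\mathbb E\,e^{2\langle G,R-\mathbb ER\rangle/\sqrt p}\le\mathbb E\,e^{2v\|G\|_F^2/p}=(1-4v/p)^{-D^2/2}.
$$
Finally, $\|R\|_F^2\le2\|\mathbb ER\|_F^2+2\|R-\mathbb ER\|_F^2$ and $\|\mathbb ER\|_F\le\sum_i|\mathbb Ea_i|^2/\sigma_{(i)}^2$. ∎

Observations that share an unknown $Q$ are dependent, so Hellinger distance does not tensorize over them. The next lemma restores tensorization, at the price of giving the observer a labelled sample. Write $\operatorname{Hel}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

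**Lemma B.4.** *Let $Q$ be any random element. Let $a_1,a_2,\dots$ be independent of each other and of $Q$. Given all of these, draw observations $o_i$ independently from a fixed Markov kernel evaluated at $(Q,a_i)$. Let $\mathsf M_P$ be the law of $(o_1,\dots,o_n)$ when every $a_i\sim P$.*

*Given $P$ and $P'$, put $P_t=(1-t)P+tP'$. Let $\mathcal L=(a_j,o_j)_{2\le j\le2n}$ be generated with $a_j\sim P_t$. Let $\mu_P^{\mathcal L}$ be the conditional law of $o_1$ given $\mathcal L$ when $a_1\sim P$. Then*
$$
\operatorname{TV}(\mathsf M_P,\mathsf M_{P'})^2\le24\,n\sup_{0<t<1}\mathbb E\operatorname{Hel}^2(\mu_P^{\mathcal L},\mu_{P'}^{\mathcal L}).
$$

*Proof.* Fix $t\in(0,1)$ and let every $a_i\sim P_t$. The function $\phi=d(P'-P)/dP_t$ is bounded and has mean zero. For $i\le N$, define
$$
\psi_i=\mathbb E\big[\phi(a_i)\,\big|\,o_i,\ (a_j,o_j)_{j\le N,\,j\ne i}\big],\qquad I_N=\mathbb E\psi_1^2 .
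$$
The sequence $I_N$ is nondecreasing. We can therefore choose $N\in(n,2n]$ with $I_N-I_{N-1}\le I_{2n}/n$. (This pigeonhole step is modeled on the pinning argument of Montanari (2008).)

Let $f=f(o_1,\dots,o_n)$ with $|f|\le1$. Since $a_i$ is independent of $f$ for $i>n$,
$$
\frac d{dt}\mathbb Ef=\mathbb E\Big[f\sum_{i\le N}\phi(a_i)\Big]=\mathbb E\Big[f\sum_{i\le N}\psi_i\Big].\tag{7}
$$

We next bound $\mathbb E\psi_1\psi_2$. Let $\mathcal L'=(a_j,o_j)_{3\le j\le N}$ and $\bar\psi_i=\mathbb E[\phi(a_i)\mid o_i,\mathcal L']$ for $i=1,2$. Because $a_1$ is independent of $(o_2,\mathcal L')$,
$$
\mathbb E\psi_1\bar\psi_2=\mathbb E\phi(a_1)\bar\psi_2=0,
$$
and likewise $\mathbb E\bar\psi_1\psi_2=0$. Given $(Q,\mathcal L')$, the variables $\bar\psi_1,\bar\psi_2$ are independent and identically distributed, so $\mathbb E\bar\psi_1\bar\psi_2\ge0$. Consequently,
$$
\mathbb E\psi_1\psi_2=\mathbb E(\psi_1-\bar\psi_1)(\psi_2-\bar\psi_2)-\mathbb E\bar\psi_1\bar\psi_2\le\mathbb E(\psi_1-\bar\psi_1)^2=I_N-I_{N-1}.
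$$
By exchangeability,
$$
\mathbb E\Big(\sum_{i\le N}\psi_i\Big)^2\le NI_N+N^2I_{2n}/n\le6nI_{2n}.
$$

By Bayes' formula,
$$
I_{2n}=\mathbb E\int\frac{(d\mu_{P'}^{\mathcal L}-d\mu_P^{\mathcal L})^2}{(1-t)\,d\mu_P^{\mathcal L}+t\,d\mu_{P'}^{\mathcal L}}
\le\frac{2\,\mathbb E\operatorname{Hel}^2(\mu_P^{\mathcal L},\mu_{P'}^{\mathcal L})}{\min(t,1-t)} .
$$
Apply Cauchy–Schwarz in (7) and integrate, using $\int_0^1\min(t,1-t)^{-1/2}dt=2\sqrt2$. The total variation is half the supremum over $f$ of the resulting difference. ∎

## C Technical proofs

We begin with Section 3.2, because Proposition 3.5 is also used for Theorem 3.2.

### C.1 Proof of results in Section 3.2

**Proof of Proposition 3.5.** Apply Lemma B.1 with $u=c_0$. Since $\tau\le1$ and $p\sigma^2\ge N_1\ge1$,
$$
\mathbb P(\Omega^c)\le\frac{C\eta^2}{n_2}\le C\Big(\frac{\tau^2}{p\sigma^2}+\frac{\tau^4}{N_1}\Big)\le C\lambda^{2s}.
$$
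The squared loss is at most 4, so it suffices to work on $\Omega$.

Let $\Pi$ project onto the columns of $\hat V$, and put $A=X^0+\sigma\Xi\Pi$. Then $\hat Z=A\hat V$. Thus $A$ and $H$ are determined by $(Y,\Xi\Pi)$, while $\Xi(I-\Pi)$ is independent of $\Xi\Pi$ given $Y$. We have
$$
d(\hat X,X^0)\le d(\tilde X,HA)+\frac{\sigma\|\Xi\Pi\|_F}{\sqrt n}+\frac{\|(I-H)X^0\|_F}{\sqrt n}.
$$
The rank of $H$ is at most $C\lambda^{-m}$. By Lemma B.2, applied conditionally, the first term has mean square at most $C\delta\lambda^{-3m/2}\le C\lambda^{2s}$. The second has mean square at most $r\sigma^2\le r\lambda^{2s}$.

For the third term, write $L'=\|F\|_{C^s}$ and $\tilde F(v)=F(M^{-1}v/\rho)$. Let $f$ be the Taylor polynomial of $\tilde F$ of degree $\ell$ on each kept cube, and zero elsewhere. The matrix with rows $f(\hat z_i)$ is fixed by $H$. Hence
$$
\|(I-H)X^0\|_F\le\Big(\sum_i|x_i^0-F(t_i)|^2\Big)^{1/2}+\Big(\sum_i|F(t_i)-f(\hat z_i)|^2\Big)^{1/2}.
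$$
We have $F(t_i)=\tilde F(\hat z_i-e_i)$ and $\|M^{-1}\|\le2$. So if $\hat z_i$ lies in a kept cube,
$$
|F(t_i)-f(\hat z_i)|\le CL'(|e_i|/\rho+\lambda^s),
$$
whose mean square on $\Omega$ is at most $CL'^2\lambda^{2s}$. For every other $i$, the difference is at most $L'$.

It remains to count these other indices. By (ii), the points $\hat z_i$ with $|e_i|\le\rho\lambda$ lie in at most $L\lambda^{-m}$ balls of radius $\frac52\rho\lambda$, and hence in at most $J$ cubes. The $J$ most populated cubes therefore miss at most $\#\{i:|e_i|>\rho\lambda\}$ points. Markov's inequality with $q=2s/(s-1)$ gives
$$
\mathbb P(|e_i|>\rho\lambda,\ \Omega)\le C\Big(\frac{\tau}{\rho\lambda}\Big)^q\le C\lambda^{(s-1)q}=C\lambda^{2s}.
$$
Minkowski's inequality completes the proof. ∎

**Proof of Theorem 3.6.** The upper bounds follow from Proposition 3.5, or from $\hat X=0$ when the claimed rate is of order one.

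For the lower bounds, note that $p\ge N_1\ge n\ge n_0$ is large and $\rho\ge\sigma\ge p^{-1/4}$. Fix a smooth function $\chi$ on $\mathbb R^r$ that equals one on the unit ball and vanishes outside the ball of radius two. Each step below uses a prior involving a Gaussian loading. We denote the event (6) by $\mathcal E$ and check that the signals lie in $\Theta(\rho)$ on $\mathcal E$. It then suffices to bound $\mathbb E[d(\hat X,X^0)^21_{\mathcal E}]$ from below.

*Step 1: the term $\tau^2/\rho^2$.* Let $q_0,\dots,q_r$ be the columns of a Gaussian loading. Let $y_j^0$ cycle through $q_1/2,\dots,q_r/2$. For $\omega$ uniform on $\{0,1\}^n$, set
$$
x_i^0=\alpha_iv,\qquad v=\frac{q_0+\rho q_1}4,\qquad\alpha_i=1+\epsilon\omega_i,\qquad\epsilon=c_1\min(1,\tau/\rho).
$$
On $\mathcal E$, condition (i) holds with $\kappa=1/(16r)$. Moreover $|V^\top q_0|\le Cp^{-1/2}$, so $t_*=V^\top v/\rho$ has length in $[\frac18,\frac12]$. The points $t_i=\alpha_it_*$ lie on a segment, and
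$$
F(t)=\chi(t)\,\langle t,t_*\rangle\,v/|t_*|^2
$$
verifies (iii). Thus the signals lie in $\Theta(\rho)$.

Now change one coordinate of $\omega$. Lemma B.3(a) gives
$$
\mathrm{KL}\le C\epsilon^2\big(n/N_1+\rho^2n_2/N_{12}\big).
$$
For a second bound, reveal $q_1,\dots,q_r$, which can only increase the divergence. Then $Y$ carries no information about $\omega$. The columns of $X$ are independent Gaussian vectors with covariance $\sigma^2I+\alpha\alpha^\top/(16p)$, and $X$ has mean $\rho\alpha q_1^\top/4$. The change in covariance contributes at most $C\epsilon^2n/N_1$. The change in mean contributes at most $\epsilon^2\rho^2\,\mathbb E|q_1|^2/\sigma^2$.

The better of the two bounds is at most $C\epsilon^2(1+\rho^2/\tau^2)$. For small $c_1$, Pinsker's and Assouad's inequalities therefore show that every $\hat\omega$ satisfies $\mathbb E[\operatorname{Ham}(\hat\omega,\omega)1_{\mathcal E}]\ge0.24\,n$.

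Let $A_\omega=\frac14\sqrt{1+\rho^2}\,\alpha\in\mathbb R^{n\times1}$. These vectors have positive entries, so
$$
d(A_\omega,A_{\omega'})^2\ge\frac{\epsilon^2\operatorname{Ham}(\omega,\omega')}{16n}.
$$
On $\mathcal E$, (5) gives $d(X^0,A_\omega)\le Cp^{-1/2}$. Let $\hat\omega$ index the configuration nearest to $\hat X$. Then $d(A_{\hat\omega},A_\omega)\le2d(\hat X,X^0)+Cp^{-1/2}$ on $\mathcal E$. The risk is therefore at least $c\epsilon^2-C/p$. This is of order $\epsilon^2$, because $\epsilon^2\ge c_1^2p^{-1/2}$.

*Step 2: the nonparametric term.* Let $V$ consist of the first $r$ coordinate vectors, and fix any $Y^0$ satisfying (i). Put
$$
\bar\delta=\min(\delta,1),\qquad J=\big\lceil J_0\,\bar\delta^{-2m/(4s+3m)}\big\rceil,\qquad\epsilon^2=c_2\bar\delta J^{3/2}.
$$
Here $J_0$ is a large constant, and $c_2$ is then chosen small. Since $\bar\delta\ge n^{-1/2}$, we have $J\le2J_0n^{1/3}$.

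Choose points $0,\pm g_1,\dots,\pm g_J$ in the ball of radius $1/2$ in $\mathbb R^m\subset\mathbb R^r$, at mutual distances at least $\lambda=cJ^{-1/m}$. Place $\nu=\lfloor n/(2J)\rfloor$ of the $t_i$ at each nonzero point and the rest at zero. Let $T$ have rows $t_i$, and set $\Psi_{ij}=1\{t_i=\pm g_j\}$. Then
$$
\Psi^\top\Psi=2\nu I,\qquad\Psi^\top T=0 .
$$

There are symmetric $J\times J$ matrices $S_1,\dots,S_M$ with
$$
\|S_k\|\le1,\qquad\|S_k-S_l\|_F^2\ge cJ\quad(k\ne l),\qquad\log M\ge cJ^2 .
$$
Indeed, at least half of all symmetric sign matrices have norm at most $C\sqrt J$ (Vershynin 2018, Section 4.4). With $J'=J(J+1)/2$, a Hamming ball of radius $J'/4$ contains at most a fraction $e^{-J'/8}$ of all such sign matrices. Greedy selection and division by $C\sqrt J$ give the family.

Let $U_k=(2I+S_k)^{1/2}$, let $Q'$ be a $(p-r)\times J$ Gaussian loading, and draw $k$ uniformly. Set
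$$
X^0=[\rho T,\ \epsilon\Psi U_kQ'^\top],\qquad A_k=[\rho T,\ \epsilon\Psi U_k].
$$
Writing $U_{k,j}$ for the $j$-th column of $U_k$, we have $x_i^0=F(t_i)$ with
$$
F(t)=\Big(\rho\chi(t)t,\ \ \epsilon\sum_{j,\pm}\chi\big(4(t\mp g_j)/\lambda\big)\,Q'U_{k,j}\Big).
$$
The bumps do not overlap, and $\epsilon^2\lambda^{-2s}\le Cc_2$. For small $c_2$, the signals therefore lie in $\Theta(\rho)$ on $\mathcal E$.

By Lemma B.3(a), the pairwise divergences are at most
$$
\frac{\epsilon^4\|\Psi(S_k-S_l)\Psi^\top\|_F^2}{N_1}\le\frac{4\epsilon^4}{J\delta^2}\le4c_2^2J^2 .
$$
By Fano's inequality, every estimator of $k$ errs with probability at least $1/2$.

Multiplying on the left by the contraction $\Psi^\top/\sqrt{2\nu}$ removes the block $\rho T$. Since $\|U_k\|\le\sqrt3$, we obtain for $k\ne l$
$$
n\,d(A_k,A_l)^2\ge2\nu\epsilon^2\min_O\|U_k-U_lO\|_F^2\ge\frac{2\nu\epsilon^2}{12}\|S_k-S_l\|_F^2\ge cn\epsilon^2 .
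$$
On $\mathcal E$, (5) applied to the second block gives $d(X^0,A_k)\le C\epsilon\sqrt{J/p}$. This is negligible relative to the separation when $n_0$ is large. Decoding by the nearest $A_k$ shows that the risk is at least $c\epsilon^2\ge c\,\bar\delta^{4s/(4s+3m)}$. Together with Step 1, this proves (a).

*Step 3: part (b).* Use the construction of Step 1, but multiply the $y_j^0$ by independent random signs. Compare two priors. In the first, the $\alpha_i$ are independent and uniform on $\{\pm c_3\}$. In the second, $\alpha_i=0$. Both give signals in $\Theta(\rho)$ on $\mathcal E$.

We have $n\le N_1$ and $n_2\le cN_2$. For small $c_3$ and $c$, Lemma B.3(b) puts both laws within total variation $1/10$ of pure noise. On $\mathcal E$, the quantity $\|X^0\|_F/\sqrt n$ is at least $c_3/5$ under the first prior and zero under the second. Since
$$
d(\hat X,X^0)\ge n^{-1/2}\big|\|\hat X\|_F-\|X^0\|_F\big|,
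$$
the risk is bounded below by a positive constant. ∎

### C.2 Proof of results in Section 3.1

Under Assumption 3.1, let $Q_1$ consist of the first $r$ columns of $Q$, and take $V=Q_1(Q_1^\top Q_1)^{-1/2}$. Then
$$
V^\top Q=[I_r,\,0]+O(p^{-1/4}).\tag{8}
$$
By the law of large numbers, Assumption 3.4(i) holds for a fixed $\kappa>0$ with probability tending to one. Both statements are uniform over $\mathcal Q$. We apply the deterministic results conditionally on the signals.

**Proof of Theorem 3.2.** For (a), apply Step 1 of the algorithm to $X$ in place of $Y$, using the rank of the covariance of $P_1$. Clip the result and use Lemma B.1(a) with $u=(\sigma^2+N_1/n)^{1/4}$.

In (c) and (d), we have $\tau,\eta\to0$. The first claim of (c) follows from (8) and Lemma B.1 with $u=\sqrt\eta$. The second is Theorem 3.8(a) with $k=1$, proved below. The third follows because $\|\hat X\|_F^2/n$ would otherwise distinguish the two laws.

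For the upper bound in (d), use Proposition 3.5 with $\rho=1$, $m=r$, $s=2$ and $L=3^r$. Then $\lambda\to0$. Taking $F=Qf$, with $f:\mathbb R^r\to\mathbb R^D$ smooth and compactly supported, bounds the limiting risk by $\mathbb E|a-f(z)|^2$. The infimum over $f$ is the limit in (2). The upper bound in (b) is attained by $\hat X=0$.

We prove the lower bounds in (b) and (d) together.

- In (b), let $Q$ be a Gaussian loading and put $\bar a_i=0$.
- In (d), let $Q$ be a split loading, include all the $z_i$ in the data, and put $\bar a_i=\mathbb E[a_i\mid z_i]$.

Let $A,\bar A,R$ have rows $a_i$, $\bar a_i$ and $R_i=a_i-\bar a_i$. We may assume that $\hat X$ is clipped. By (5) and $\mathbb P(Q\in\mathcal Q)\to1$, it suffices to bound $\mathbb E\,d(\hat X,A)^2$ from below.

We claim that
$$
\gamma:=\sup_{|g|\le1}\mathbb E\big[g(\text{data})\,R_1^\top R_2\big]\to0 .
$$
Modify the data by using $\bar a_1,\bar a_2$ in place of $a_1,a_2$. Given the modified data, $R_1$ and $R_2$ are independent and centered, so the expectation above becomes zero. It therefore suffices to show that the modification changes the joint law of $(a_1,a_2,\text{data})$ by $o(1)$ in total variation. After passing to subsequences, there are three cases.

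- In (d), only the last $p-r$ columns of $X$ change. Given all latent vectors, Lemma B.3(a) bounds the divergence by $Cn/N_1\to0$.
- In (b) with $n_2\ll N_{12}$, or with $Y$ absent, the same lemma gives $C(n/N_1+n_2/N_{12})\to0$.
- In (b) with $n_2\ll N_2$, condition only on $a_1,a_2$ and apply Lemma B.3(b) with all $\epsilon_i=1$. Here $v/p=n/N_1+n_2/N_2\to0$, and the exponent in the first factor is at most $C/N_1$. Both laws are thus within $o(1)$ of pure noise.

This proves the claim, and by symmetry the same bound holds for every pair $i\ne j$. Therefore
$$
\mathbb E\|\hat X^\top R\|_F^2=\sum_{i,j}\mathbb E\big[\hat x_i^\top\hat x_j\,R_i^\top R_j\big]\le n+n^2\gamma=o(n^2).
$$
Since $R$ has rank at most $D$, (4) gives
$$
\begin{aligned}
n\,d(\hat X,A)^2&\ge\|\hat X\|_F^2+\|A\|_F^2-2\|\hat X\|_F\|\bar A\|_F-2\sqrt D\,\|\hat X^\top R\|_F\\
&\ge\|A\|_F^2-\|\bar A\|_F^2-2\sqrt D\,\|\hat X^\top R\|_F .
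\end{aligned}
$$
Taking expectations yields $\mathbb E\,d(\hat X,A)^2\ge\mathbb E|a_1-\bar a_1|^2-o(1)$, as required. ∎

**Proof of Corollary 3.3.** Almost sure injectivity of a generic projection is known (Barański, Gutman and Śpiewak 2020). We include the short argument.

Fix a point $a$ of the manifold. The unit vectors $(a'-a)/|a'-a|$, with $a'\ne a$ on the manifold, lie in countably many Lipschitz images of $[0,1]^m$. Each image is covered by $O(t^{-m})$ balls of radius $t$. The projection of a fixed unit vector onto a uniformly random $r$-dimensional subspace has length at most $t$ with probability $O(t^r)$. Since $r>m$, letting $t\to0$ shows that almost surely no other point of the manifold has the same projection as $a$. By Fubini's theorem, after almost every rotation the conditional law of $a$ given $z$ is almost surely a point mass. Hence the limit in (2) is zero.

Row lengths are invariant under rotation. So $|\hat x_i|^2$ approximates $|x_i^0|^2$ in mean square over $i$. By Lemma B.1 with $u=\sqrt\eta$, both
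$$
n^{-1/2}\|\hat Z-X^0VO^\top\|_F\quad\text{and}\quad n_2^{-1/2}\|\hat Y-BO^\top\|_F
$$
tend to zero in probability. Since $X^0VB^\top=X^0Y^{0\top}$, the other two terms in the exponent of $\hat K$ also converge in mean square over $(i,j)$. The function $x\mapsto e^{-x_+/h}$ is Lipschitz, which proves the last claim. ∎

### C.3 Proof of results in Section 3.3

**Proof of Theorem 3.8(a).** Let $Q$ be a split loading and put $p'=p-r$. The data can be generated from
$$
o_i=(z_i,\ Q'w_i+\sigma\xi_i'),\qquad\xi_i'\sim\mathcal N(0,I_{p'}),
$$
using independent randomness that does not depend on the hypothesis. As $\mathbb P(Q\in\mathcal Q)\to1$, it suffices to show that $\operatorname{TV}(\mathsf M_P,\mathsf M_{P'})\to0$. We apply Lemma B.4.

Let $W$ have as rows the $2n-1$ labelled vectors $w_j$. Given $\mathcal L$, the rows of $Q'$ are independent and Gaussian with covariance $\Gamma/p'$, where
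$$
\Gamma=\big(I+W^\top W/(p'\sigma^2)\big)^{-1}.
$$
Let $\bar Q=\mathbb E[Q'\mid\mathcal L]$. Given $W$, its rows are independent $\mathcal N(0,(I-\Gamma)/p')$, and $I-\Gamma\preceq nI/(p'\sigma^2)$. Thus $\beta=\|\bar Q\|_F/\sigma$ satisfies
$$
\mathbb E\beta^{2k}\le C(n/N_1)^k,\tag{9}
$$
uniformly in $t$.

Given $\mathcal L$ and $a_1=(z,w)$, the second component of $o_1$ has law
$$
\mathcal N\big(\bar Qw,\ (\sigma^2+w^\top\Gamma w/p')I_{p'}\big).
$$
Replacing the variance by $\sigma^2$ costs at most $1/(4p'\sigma^4)\le1/N_1$ in Kullback–Leibler divergence, and hence in squared Hellinger distance. By convexity, the same bound holds after mixing over $a_1$.

Make this replacement under both hypotheses. Then fix $z$, which has the same law under both. After a common translation and rescaling, we must compare two mixtures of $\mathcal N(\theta,I)$, where
$$
\theta=\bar Q\,(w-\mathbb E_P[w\mid z])/\sigma,\qquad|\theta|\le\beta .
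$$
The two laws of $\theta$ have equal moments below order $k$, and $\theta$ is centered under $P$.

Suppose $\beta\le1$, and let $f,f'$ be the densities of the two mixtures relative to the standard Gaussian measure $\gamma$. Jensen's inequality gives
$$
f(x)=\mathbb E_P\,e^{\theta^\top x-|\theta|^2/2}\ge e^{-1/2}.
$$
The product of the likelihood ratios at $\theta$ and $\theta'$ has $\gamma$-integral $e^{\theta^\top\theta'}$. Expanding this exponential,
$$
\operatorname{Hel}^2\le e^{1/2}\int(f-f')^2d\gamma=e^{1/2}\sum_{j\ge k}\frac{\|\mathbb E_P\theta^{\otimes j}-\mathbb E_{P'}\theta^{\otimes j}\|_F^2}{j!}\le C\beta^{2k}.
$$
The final bound is trivial when $\beta>1$. Lemma B.4, (9) and the triangle inequality now give
$$
\operatorname{TV}(\mathsf M_P,\mathsf M_{P'})^2\le C\Big(\frac{n^{k+1}}{N_1^k}+\frac n{N_1}\Big)\to0 .\qquad∎
$$

**Proof of Theorem 3.8(b).** For $0\le j\le k$ and bounded Lipschitz functions $g=(g_0,\dots,g_j)$ on $\mathbb R^r$, define
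$$
T_g(P)=\mathbb E_P\Big[g_0(z)\prod_{l=1}^j\big\langle a,\ \mathbb E_P[g_l(z)a]\big\rangle\Big].
$$
Let $P^O$ denote the law of $(Oz,w)$.

*Step 1: finitely many of these functionals separate the hypotheses.* Suppose that, for some orthogonal $O$, we had $T_g(P^O)=T_g(P')$ for all $g$. The case $j=0$ shows that the two laws of $z$ coincide. Next,
$$
\langle w,\mathbb E[g_lw]\rangle=\langle a,\mathbb E[g_la]\rangle-\langle z,\mathbb E[g_lz]\rangle,
$$
and the last term is the same function of $z$ under both laws. Expand the product and absorb these functions into $g_0$. This shows that the functionals also agree with $w$ in place of $a$.

For $j=1$, it follows that the two families of vectors $\{\mathbb E[g_1(z)w]\}$, indexed by $g_1$, have the same inner products. Hence they differ by an orthogonal map $O_2$. They span $\mathbb R^{D-r}$, by the covariance assumption. The cases $j\le k$ then show that the tensors $\mathbb E[g_0(z)w^{\otimes j}]$ agree after applying $O_2$. Thus a block rotation of $P$ agrees with $P'$ to order $k$, a contradiction.

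By a change of variables in $g$, every pair $(P^O,P'^{O'})$ is therefore separated by some $T_g$. By continuity and compactness, finitely many $g$ give a vector $T$ for which the sets $\{T(P^O)\}_O$ and $\{T(P'^{O})\}_O$ are at positive distance. It suffices to estimate $T(P_1^O)$ consistently for some possibly random $O$, and to choose the nearer set.

*Step 2: estimation.* Fix any sequence $Q\in\mathcal Q$. Apply Lemma B.1 with $u=\sqrt\eta$, using part (b) for the columns of $(I-VV^\top)Q$. Together with (8), this gives
$$
\|\hat V^\top Q-[O,\,0]\|+\sigma\|\hat V\|\to0\quad\text{in probability}.
$$
Condition on a sequence of landmark samples along which this quantity tends to zero. Then $\hat z_i-Oz_i\to0$ in mean square.

Take disjoint sets $F_0,\dots,F_k\subset\{1,\dots,n\}$ of size $\nu=\lfloor n/(k+1)\rfloor$, and define
$$
U_l=\frac1\nu\sum_{i\in F_l}g_l(\hat z_i)\,x_i,\qquad
\hat T_g=\frac1\nu\sum_{i\in F_0}g_0(\hat z_i)\prod_{l=1}^j\langle U_l,x_i\rangle .
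$$
Let $\Pi$ project onto the columns of $\hat V$, and put $x_i'=Qa_i+\sigma\Pi\xi_i$. Then $\hat z_i=\hat V^\top x_i'$. With $v_l=\mathbb E[g_l(Oz)a]$, we have
$$
|U_l-Qv_l-G_l|=o_{\mathbb P}(1),\qquad G_l=\frac\sigma\nu\sum_{i\in F_l}g_l(\hat z_i)(I-\Pi)\xi_i .
$$
Given the $x_i'$, the $G_l$ are independent centered Gaussian vectors with covariance at most $C\sigma^2n^{-1}(I-\Pi)$. Since $\sqrt{N_1}\ll n\le N_1$, it follows that for $l\ne l'$,
$$
\begin{gathered}
Q^\top U_l=v_l+o_{\mathbb P}(1),\qquad|\Pi U_l|=O_{\mathbb P}(1),\\
\sigma^2|U_l|^2=O_{\mathbb P}(N_1/n),\qquad U_l^\top(I-\Pi)U_{l'}=O_{\mathbb P}(1+\delta)=O_{\mathbb P}(1).
\end{gathered}
$$

Now condition also on the $U_l$. The summands of $\hat T_g$ are then independent and identically distributed. For $i\in F_0$, write
$$
\langle U_l,x_i\rangle=\langle U_l,x_i'\rangle+\gamma_l,\qquad\gamma_l=\sigma\,U_l^\top(I-\Pi)\xi_i .
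$$
The first term differs from $\langle v_l,a_i\rangle$ by $o_{\mathbb P}(1)$ in every conditional $L^q$ norm. The vector $(\gamma_l)$ is centered, Gaussian and independent of $(a_i,x_i')$. Its variances are $O_{\mathbb P}(N_1/n)$, and its off-diagonal covariances are $O_{\mathbb P}(\sigma^2)$.

Each $\gamma_l$ occurs at most once in the product. By Wick's formula, only the off-diagonal covariances enter the conditional mean. That mean is therefore $T_g(P_1^O)+o_{\mathbb P}(1)$. The conditional variance of $\hat T_g$ is
$$
O_{\mathbb P}\big(n^{-1}(N_1/n)^k\big)=o_{\mathbb P}(1).
$$
Hence $\hat T_g-T_g(P_1^O)\to0$ in probability under either hypothesis. The test uses one eigendecomposition and finitely many such statistics. ∎

## References

Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6.

Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33.

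Bandeira, A. S., J. Niles-Weed and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.

Barański, K., Y. Gutman and A. Śpiewak (2020). A probabilistic Takens theorem. *Nonlinearity* 33.

Bardone, L. and S. Goldt (2024). Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *ICML*.

Bhatia, R., T. Jain and Y. Lim (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae* 37.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Chakraborty, A. and S. Nandy (2026). Transfer learning in high-dimensional clustering: minimax thresholds and applications in single-cell data. arXiv:2607.25031.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

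de Silva, V. and J. B. Tenenbaum (2004). Sparse multidimensional scaling using landmark points. Technical report, Stanford University.

Ding, X. and R. Ma (2024). Kernel spectral joint embeddings for high-dimensional noisy datasets using duo-landmark integral operators. arXiv:2405.12317.

Ding, X., C. Shen and H.-T. Wu (2026). Manifold-based alignment and integration of multi-batch high-dimensional noisy data: a diffusion perspective. arXiv:2612.12142.

Fan, J., Y. Liao and W. Wang (2016). Projected principal component analysis in factor models. *Annals of Statistics* 44.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Landa, B., Y. Kluger and R. Ma (2024). Entropic optimal transport eigenmaps for nonlinear alignment and joint embedding of high-dimensional datasets. arXiv:2407.01718.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

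Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics* 46.

Peterfreund, E. and M. Gavish (2021). Multidimensional scaling of noisy high dimensional data. *Applied and Computational Harmonic Analysis* 51.

Powers, R. T. and E. Størmer (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics* 16.

Skeja, A., D. Gutiérrez Espinoza, F. Skerman and A. S. Wein (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
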